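# A Cubic Law for Policy-Conditioned Uncertainty Sets with Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

How much do trajectories from one policy reveal about a nearby policy when the observed state need not be Markov? Let the horizon be $H$, and let two Markovian policies have action-probability ratios within $1\pm\beta$, where $\beta\le 1/4$. If the dynamics may depend on the whole history, as in policy-conditioned robust control, the worst-case sample size is exponential in $\beta^2H$. We prove a different law for arbitrary mixtures of time-varying processes with $N$ hidden states. At constant accuracy, the logarithm of the minimax sample size is $\min\{\beta^2H,\ \beta^3NH\}$ up to polylogarithmic factors, provided that $N\ge H^\nu$ for a fixed $\nu>0$ and the minimum exceeds a fixed power of $\log H$. The upper bound applies to every $N$ and needs no mixing, observability or state-coverage assumption. The lower bound already holds for fully observed MDPs. Our main tool is a growth bound of order three for the return under complex perturbations of the policy, which we derive from the planar isoperimetric inequality. We also treat several reference policies, and exhibit a one-feature robust control problem in which admitting history-dependent dynamics reduces the certifiable return by a polynomial factor.

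## 1 Introduction

A robust policy should perform well under all dynamics that agree with the available data. Tirinzoni, Chen, Petrik and Ziebart [1] express this agreement through feature expectations under the reference policy that generated the data. Their *policy-conditioned* uncertainty sets couple different states, and one of their stated purposes is to cope with states that violate the Markov assumption. To obtain a convex problem, they let the adversarial dynamics depend on the entire history.

This choice has a statistical price. Dynamics with unlimited memory can count the agent's actions, recognize that the deployed policy differs from the reference, and change their behavior. A per-step deviation $\beta$ becomes recognizable at $\beta\approx H^{-1/2}$. Beyond that point, no choice of features avoids a sample size exponential in $\beta^2H$.

Many environments are complicated and partly hidden, yet the actions influence only a small part of their state. Examples are an inventory driven by arbitrary demand, or a population of patients who each follow their own small model. We ask how far a reference policy reaches when the actions can influence only $N$ hidden states.

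Our answer has three parts. (1) *Cubic growth:* under complex perturbations of a Markovian policy of relative size $\beta\le1/2$, the normalized return has modulus at most $2\exp(\frac54NH\beta^3)$. This controls its derivatives of all orders at once. (2) *Nearly optimal uncertainty sets:* features of degree $O(1+NH\beta^3)$ determine the returns of nearby Markovian policies to constant accuracy. Under the conditions in the abstract, no procedure improves the exponent of the resulting sample size by more than polylogarithmic factors. (3) *The cost of history dependence:* in a problem with one feature and $H^\nu\le N\le\sqrt H$, the certifiable return is $\widetilde\Theta(H^{2/3}N^{-1/3})$ against dynamics with memory $N$, but only $\widetilde\Theta(\sqrt H)$ against history-dependent dynamics. For a sense of scale, $N=H^{0.1}$ and $\beta=H^{-0.35}$ reduce the exponent of the sample size from $H^{0.3}$ to about $H^{0.05}$.

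Section 2 recalls the formulation and earlier work. Section 3 gives the growth bound and the uncertainty sets, and Section 4 gives worst-case environments. Section 5 discusses limitations. All proofs are collected in Appendix A.

## 2 Background and Related Work

### 2.1 Robust control

The sets $\mathcal S$ of observed states and $\mathcal A$ of actions are finite. An episode has $H$ decisions. Dynamics $\tau$ specify the law of each state given the preceding history. A *Markovian* policy has the form $\pi_t(a|s)$. Except in Section 4.2, rewards satisfy $R_t(s,a,s')\in[0,r_t]$ with $\sum_t r_t\le1$. This covers both average and terminal rewards. We write

$$\bar R=\sum_{t=1}^H R_t(S_t,A_t,S_{t+1}),\qquad \rho(\pi,\tau)=\mathbb E_{\tau,\pi}[\bar R].$$

Robust control solves

$$\max_{\pi\in\Pi}\ \min_{\tau\in\Xi}\ \rho(\pi,\tau).\tag{1}$$

Classical choices of $\Xi$ are rectangular [2, 3]. A policy-conditioned set [1] instead requires the expectations $\kappa_\phi(\tilde\pi,\tau)$ of features $\phi$ under a reference policy $\tilde\pi$ to lie within some slack of their estimates. In [1], the features are summed over transitions. We also allow general functions of the trajectory, and we omit the optional entropy term of [1].

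### 2.2 Off-policy evaluation

In observed MDPs, marginalized importance sampling replaces trajectory ratios by ratios of state distributions [4]. It need not remove the exponential dependence on the horizon [5]. With hidden states, existing guarantees use mixing [6], or coverage and revealing conditions on beliefs and futures [7, 8]. Such coverage and revealing conditions do not suffice when the reference policy depends on history [9]. We assume only a bound on the memory of the dynamics and on the per-step ratio of two Markovian policies.

Expanding a return in powers of the policy difference is an established idea [10, 11], and our features are truncations of that expansion. The new ingredient is a bound on the remainder in terms of $NH\beta^3$.

### 2.3 Tests with finite memory

Detecting a biased coin with a time-varying automaton is the *coin problem* [12]. The closest earlier result is due to Braverman, Garg and Zamir [13]. For $H$ tosses and bias $H^{-c}$, they show that the required number of states changes from logarithmic to polynomial at $c=1/3$. The exponent $1/3$ for detection is theirs, and our lower bounds adapt their idea of running a recursive majority without storing its stack.

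A detection bound says when two policies have nearly equal returns. We need to recover one return from another policy's data when the two are far apart and the state is hidden. Our route is through bounds at all orders. The Fourier bound $O(\log H)^{Nj}$ at order $j$ from [14] is strong for constant $N$, but uninformative once $N$ exceeds $\log H$.

Three other ideas influenced the proofs. Complex polygons are a classical tool for the spectra of stochastic matrices [15]. Controlling complex sums by their angles and then truncating a Taylor series is Barvinok's method [16]. Obtaining a cube root by comparing two potentials appears in the solution of the overhang problem [17].

## 3 Policy-Conditioned Sets with Bounded Memory

### 3.1 Defining the Memory of the Dynamics

**Definition 1.** *An $N$-state process has a hidden state $X_t\in\{1,\dots,N\}$, an initial law for $X_1$, and arbitrary time-dependent kernels*

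$$S_t\sim e_t(\cdot|X_t),\qquad X_{t+1}\sim q_t(\cdot|X_t,S_t,A_t).$$

*Dynamics have memory $N$ if they are a mixture of $N$-state processes, with the component drawn secretly before each episode. The set of such dynamics is $\mathcal M_N$.*

The set $\mathcal M_N$ is convex in the causally conditioned probabilities used in [1]. It contains all MDPs and POMDPs with $N$ states, and latent MDPs [18] with $N$ states and any number of contexts. It also contains systems with $N$ controlled states driven by an arbitrary exogenous process [19], as one sees by conditioning on the exogenous path. The observed state space can be arbitrarily large.

Fix a Markovian reference $\tilde\pi$. A *perturbation* is a family of complex numbers $u_t(s,a)$ such that $\sum_a\tilde\pi_t(a|s)u_t(s,a)=0$ for all $t$ and $s$. For an $N$-state process, define

$$b_t(x)=\max\{|u_t(s,a)|: e_t(s|x)>0,\ a\in\mathcal A\},\qquad \Delta(u)=\sum_{t=1}^H\sum_{x=1}^N b_t(x)^3 .$$

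For a mixture, $\Delta(u)$ is the supremum over its components. In particular, $|u|\le\beta$ implies $\Delta(u)\le NH\beta^3$.

A Markovian policy $\pi$ is *$\beta$-close* to $\tilde\pi$ if $\pi=\tilde\pi(1+u)$ for a real perturbation with $|u|\le\beta$. We then write $\pi_z=\tilde\pi(1+zu)$ for the segment between the two policies.

### 3.2 Growth under Complex Perturbations

**Theorem 1.** *For every $\tau\in\mathcal M_N$ and every complex perturbation with $|u|\le1/2$,*

$$\left|\mathbb E_{\tau,\tilde\pi}\Big[\bar R\prod_{t=1}^H\big(1+u_t(S_t,A_t)\big)\Big]\right|\le 2\exp\big(\tfrac54\Delta(u)\big).$$

The expected modulus of the product can be exponential in $\beta^2H$, so the theorem asserts substantial cancellation. The proof follows the convex hull of the complex values produced by dynamic programming. Each hidden state adds at most one vertex, and its exterior angle is $O(\beta)$. Such a flat vertex adds much area relative to the perimeter it adds. The isoperimetric inequality then limits the growth of the hull.

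For a $\beta$-close policy, the return along the segment is the polynomial

$$F(z)=\rho(\pi_z,\tau)=\mathbb E_{\tau,\tilde\pi}\Big[\bar R\prod_t\big(1+zu_t(S_t,A_t)\big)\Big]=\sum_j c_jz^j .$$

Theorem 1 and Cauchy's estimate give

$$|c_j|\le 2\exp\big(\tfrac54\zeta^3\Delta(u)\big)\,\zeta^{-j}\qquad\text{whenever } 0<\zeta\le\frac1{2\beta}.\tag{2}$$

Taking $\zeta=\frac1{2\beta}(NH)^{-1/3}$ yields $|c_j|\le3\big(2\beta(NH)^{1/3}\big)^j$ at every order $j$.

### 3.3 One Reference Policy

For $\pi=\tilde\pi(1+u)$, define the degree-$k$ feature

$$\phi_\pi=\bar R\sum_{I\subseteq\{1,\dots,H\},\ |I|\le k}\ \prod_{t\in I}u_t(S_t,A_t).$$

The recursion for elementary symmetric polynomials evaluates it in $O(Hk)$ operations per trajectory.

**Theorem 2.** *Let $\Pi$ be a finite set of Markovian policies that are $\beta$-close to $\tilde\pi$, with $\beta\le1/4$. For $\varepsilon,\delta\in(0,1)$, set*

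$$k=\big\lceil 15NH\beta^3+\log_2(2/\varepsilon)\big\rceil,\qquad V=(H+1)\big(1+\beta^2H/k\big)^{2k}.$$

*(a) Every $\tau\in\mathcal M_N$ and $\pi\in\Pi$ satisfy $|\rho(\pi,\tau)-\kappa_{\phi_\pi}(\tilde\pi,\tau)|\le\varepsilon$.*

*(b) Let the true dynamics $\tau^\star$ belong to $\mathcal M_N$. Compute median-of-means estimates $\hat\kappa_\pi$ from $n\ge CV\varepsilon^{-2}\log(2|\Pi|/\delta)$ reference trajectories, where $C$ is an absolute constant. Define*

$$\Xi=\{\tau\in\mathcal M_N:\ |\kappa_{\phi_\pi}(\tilde\pi,\tau)-\hat\kappa_\pi|\le\varepsilon\ \text{ for all }\pi\in\Pi\}.$$

*With probability at least $1-\delta$, we have $\tau^\star\in\Xi$, and a solution $\hat\pi$ of (1) with value $\hat v$ satisfies*

$$\rho(\hat\pi,\tau^\star)\ \ge\ \hat v\ \ge\ \max_{\pi\in\Pi}\rho(\pi,\tau^\star)-4\varepsilon .$$

No optimization over dynamics is needed to obtain this guarantee. It also holds for the policy maximizing $\hat\kappa_\pi$, with $\hat v=\max_\pi\hat\kappa_\pi-2\varepsilon$.

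The two regimes of the sample size follow from

$$\log V\le\log(H+1)+2\min\{\beta^2H,\ k\log(H+1)\}.\tag{3}$$

In particular, polynomially many trajectories suffice at fixed accuracy whenever $\beta=O((NH)^{-1/3})$.

### 3.4 Several Reference Policies

Constraints from several reference policies are proposed as future work in [1]. With references along a short initial part of the segment, the reward is the only feature we need.

**Theorem 3.** *Let $\pi$ be $\beta$-close to $\tilde\pi$, with $\beta\le1/24$. Fix $\theta\in(0,1]$ and an integer $K\ge1$, and put $z_i=i\theta/K$. There are weights $\lambda_0,\dots,\lambda_K$, depending only on $\theta$ and $K$, such that $\sum_i|\lambda_i|\le(6/\theta)^K$ and*

$$\Big|\rho(\pi,\tau)-\sum_{i=0}^K\lambda_i\,\rho(\pi_{z_i},\tau)\Big|\le \exp(2160\,NH\beta^3)\,2^{-K}\qquad\text{for all }\tau\in\mathcal M_N .$$

For $\varepsilon\le1/2$, take $K=\lceil3200NH\beta^3+\log_2(1/\varepsilon)\rceil$ and constrain each reference return with slack $\varepsilon(\theta/6)^K$. The return of $\pi$ then varies by at most $4\varepsilon$ over the uncertainty set. For fixed $\theta$ and confidence, Hoeffding's inequality shows that $(e^{NH\beta^3}/\varepsilon)^{O(1)}$ trajectories achieve this slack. The horizon now enters only through $NH\beta^3$.

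## 4 Worst-Case Environments

Throughout this section, $\mathcal A=\{-1,+1\}$ and $\tilde\pi$ is uniform in the constructions. We fix $\nu\in(0,1]$, let $c$ be a sufficiently large constant depending on $\nu$, and assume that $H$ is sufficiently large in terms of $\nu$. Markov dynamics may depend on time.

### 4.1 The Exponent of the Sample Size

Write $\Gamma=\min\{\beta^2H,\ \beta^3NH\}$.

**Theorem 4.** *Suppose $N\ge H^\nu$, $\beta\le1/4$ and $\Gamma\ge(\log H)^c$. There are a $\beta$-close policy $\pi$ and two Markov dynamics $\tau_0,\tau_1$ on $N$ observed states with the following properties. Every policy has return $0$ under $\tau_0$, while $\rho(\pi,\tau_1)\ge3/4$. Under every $\pi_z$ with $0\le z\le1/16$, the two trajectory laws have total variation distance at most $\exp(-\Gamma/(\log H)^c)$.*

Let $n^\star(N,H,\beta)$ be the least number of reference trajectories that permits estimating $\rho(\pi,\tau)$ within $1/8$, with probability at least $3/4$, for every $\tau\in\mathcal M_N$. Here we take the worst case over state sets, action sets, rewards, Markovian references and $\beta$-close targets, all of which are known to the estimator.

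**Corollary 1.** *Under the assumptions of Theorem 4, for an absolute constant $C$,*

$$\tfrac12\exp\big(\Gamma/(\log H)^c\big)\ \le\ n^\star(N,H,\beta)\ \le\ \exp\big(C\,\Gamma\log H\big).$$

The lower bound uses one observed MDP under each hypothesis. The upper bound allows hidden states and unrestricted mixtures. These complications therefore change the worst-case exponent by at most polylogarithmic factors. The lower bound also applies to adaptively chosen references $\pi_z$ with $z\le1/16$. It applies to robust control as well, since a certificate $\hat v$ as in Theorem 2 with $\varepsilon\le1/8$ distinguishes $\tau_0$ from $\tau_1$.

In contrast, a guarantee valid for all history-dependent dynamics requires $\exp(\Omega(\beta^2H))$ trajectories even if the true dynamics always pay reward one. To see this, let $\pi$ play independent actions of mean $\beta$. Modify the true dynamics to withhold the terminal reward when $\sum_tA_t>\beta H/2$. By Hoeffding's inequality, the reference law changes by at most $e^{-\beta^2H/8}$ in total variation, while the return of $\pi$ falls to at most $e^{-\beta^2H/8}$.

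### 4.2 The Cost of History-Dependent Dynamics

The last example uses exactly the kind of feature and slack constraint defined in [1]. Let $\mathcal S$ contain a failure state $\bot$ and at least one other state. Take

$$R(s,a,s')=a-2H\,\mathbb 1[s'=\bot],\qquad \mathbb E_{\tau,\tilde\pi}\Big[\sum_{t=1}^H\mathbb 1[S_{t+1}=\bot]\Big]\le H^{-3}.\tag{4}$$

The reference almost never fails and earns almost zero. The agent gains by favoring action $+1$, at the risk of failures that the data cannot exclude.

**Theorem 5.** *Consider (1) with the reward and constraint in (4), where $\Pi$ contains all randomized history-dependent policies. Let $N\ge H^\nu$ and $U=\max\{H^{2/3}N^{-1/3},\sqrt H\}$.*

*(a) If $\tau$ ranges over $\mathcal M_N$, the value lies between $U/5-4$ and $U(\log H)^c$. The same holds if $|\mathcal S|=N$ and $\tau$ ranges over Markov dynamics.*

*(b) If $\tau$ ranges over all history-dependent dynamics, the value lies between $\sqrt H-4$ and $\sqrt H(\log H)^c$.*

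This also bears on belief discretization. An adversary that stores only the current state and a belief from a grid $\mathcal B$ has memory $|\mathcal S||\mathcal B|$. On this problem, such adversaries need $|\mathcal S||\mathcal B|=\widetilde\Omega(\sqrt H)$ to approximate the history-dependent value within a constant factor.

## 5 Conclusion & Future Work

For nearby Markovian policies and dynamics with memory $N$, the cost of off-policy inference is governed by $\min\{\beta^2H,\beta^3NH\}$. Policy-conditioned sets with low-degree features attain this exponent up to polylogarithmic factors, in the range covered by Theorem 4.

Several questions remain. Theorems 1–3 do not cover arbitrary history-dependent target or reference policies. Our lower bounds use time-varying dynamics and $N\ge H^\nu$, and smaller sample sizes may be possible outside that setting. We have not closed the polylogarithmic gap. We also give no efficient algorithm for (1) over $\mathcal M_N$ with arbitrary features.

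## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $P_0,\dots,P_M>0$ and $D_0,\dots,D_M$ be nondecreasing, with $0\le D_i\le P_i^2$. Suppose*

$$(P_i-P_{i-1})^2\le\gamma_i(D_i-D_{i-1}),\qquad 0\le\gamma_i\le1/4 .$$

*Then $P_M\le2\cdot16^{\sigma}P_0$, where $\sigma=\sum_i\gamma_i$.*

*Proof.* Put $x_i=1-P_{i-1}/P_i$ and $X=\sum_ix_i$. Then $x_i^2\le\gamma_i(D_i-D_{i-1})/P_i^2\le1/4$. Summation by parts gives

$$\sum_{i=1}^M\frac{D_i-D_{i-1}}{P_i^2}\le\frac{D_M}{P_M^2}+\sum_{i=1}^{M-1}D_i\Big(\frac1{P_i^2}-\frac1{P_{i+1}^2}\Big)\le1+\sum_{i=1}^{M-1}\Big(1-\frac{P_i^2}{P_{i+1}^2}\Big)\le1+2X .$$

By Cauchy–Schwarz, $X^2\le\sigma(1+2X)$. Hence $X\le\sigma+\sqrt{\sigma^2+\sigma}\le2\sigma+\frac12$. Since $1/(1-x)\le4^x$ on $[0,\frac12]$, we get $P_M/P_0\le4^X\le2\cdot16^\sigma$. ∎

*Proof of Theorem 1.* In this proof, $\pi$ without a tilde denotes the circle constant.

By linearity, it suffices to treat one $N$-state process and to replace $\bar R$ by a function $f(S_j,A_j,S_{j+1})\in[0,1]$ of a single transition. The factors with $t>j$ have conditional mean one and can be dropped. Define backwards, using the kernels of the process and $\tilde\pi$,

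$$v_t(x)=\mathbb E\big[(1+u_t(S_t,A_t))\,Y\ \big|\ X_t=x\big],$$

where $Y=f$ for $t=j$ and $Y=v_{t+1}(X_{t+1})$ for $t<j$. We must bound $|\mathbb E\,v_1(X_1)|$.

List the numbers $v_t(x)$ in order of decreasing $t$ as $z_1,\dots,z_M$. Let $b_i$ be the value of $b_t(x)$ corresponding to $z_i$. Define convex subsets of $\mathbb C$ by $\mathcal K_0=[0,1]$ and $\mathcal K_i=\operatorname{conv}(\mathcal K_{i-1}\cup\{z_i\})$. For each $i$, there are finitely supported random variables $w$ and $Y$ with

$$z_i=\mathbb E[wY],\qquad Y\in\mathcal K_{i-1},\qquad\mathbb Ew=1,\qquad|w-1|\le b_i\le\tfrac12 .$$

Let $P_i$ be the perimeter of $\mathcal K_i$, counting a segment twice, and let $D_i=4\pi\operatorname{area}(\mathcal K_i)$. Both sequences are nondecreasing. The isoperimetric inequality gives $D_i\le P_i^2$. We claim that

$$(P_i-P_{i-1})^2\le0.45\,b_i^3\,(D_i-D_{i-1}).\tag{5}$$

This is trivial if $z_i\in\mathcal K_{i-1}$. Otherwise, let $d>0$ be the distance from $z_i$ to $\mathcal K_{i-1}$. The smallest cone with apex $z_i$ that contains $\mathcal K_{i-1}$ has opening angle $\pi-\alpha$ for some $\alpha>0$.

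*The angle.* We have $\mathbb E[w(Y-z_i)]=0$. Each value of $w(Y-z_i)$ is nonzero, and $|\arg w|\le\arcsin b_i$. If $\alpha>2\arcsin b_i$, all these values would lie in a cone of opening less than $\pi$, so their mean could not vanish. Thus $\alpha\le2\arcsin b_i$. As $b_i\le1/2$, this gives

$$\alpha\le2\pi b_i/3,\qquad\tan(\alpha/2)\le2b_i/\sqrt3 .$$

*The perimeter.* The support functions of $\mathcal K_i$ and $\mathcal K_{i-1}$ differ by at most $d$. They differ only in the outward normal directions at $z_i$, which form an arc of length $\alpha$. By Cauchy's formula, the perimeter is the integral of the support function over all directions. Hence $P_i-P_{i-1}\le\alpha d$.

*The area.* Let $y$ be the point of $\mathcal K_{i-1}$ nearest to $z_i$. The line through $y$ perpendicular to $y-z_i$ separates $z_i$ from $\mathcal K_{i-1}$. Both boundary rays of the cone meet $\mathcal K_{i-1}$, so both meet this line. They make angles $\vartheta_1,\vartheta_2\in[0,\pi/2)$ with $y-z_i$, where $\vartheta_1+\vartheta_2=\pi-\alpha$. The triangle cut from the cone by the line lies in $\mathcal K_i$, and its interior avoids $\mathcal K_{i-1}$. By convexity of the tangent, its area is

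$$\tfrac12d^2(\tan\vartheta_1+\tan\vartheta_2)\ge d^2\cot(\alpha/2).$$

Combining the three estimates gives

$$(P_i-P_{i-1})^2\le\frac{\alpha^2\tan(\alpha/2)}{4\pi}(D_i-D_{i-1})\le\frac{2\pi}{9\sqrt3}\,b_i^3\,(D_i-D_{i-1}),$$

which proves (5).

Apply Lemma 1 with $P_0=2$ and $\sigma\le0.45\Delta(u)$. Since $16^{0.45}<e^{5/4}$, we obtain $P_M\le4e^{5\Delta(u)/4}$. Both $0$ and $\mathbb E\,v_1(X_1)$ lie in $\mathcal K_M$, so their distance is at most $P_M/2$. ∎

### A.2 Proof of Theorem 2

(a) We have $\rho(\pi,\tau)=\sum_jc_j$ and $\kappa_{\phi_\pi}(\tilde\pi,\tau)=\sum_{j\le k}c_j$. By (2) with $\zeta=2$, their difference has modulus at most $2e^{10NH\beta^3}2^{-k}$. This is at most $\varepsilon$ because $2^{15}>e^{10}$.

(b) Write $\prod_t(1+zu_t)=\sum_jE_jz^j$, where $u_t=u_t(S_t,A_t)$. Under $\tilde\pi$, each $u_t$ is real, has conditional mean zero and is bounded by $\beta$. Successive conditioning gives

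$$\mathbb E\Big|\prod_t(1+zu_t)\Big|^2\le\exp(|z|^2\beta^2H).$$

Put $x=\beta^2H/k$ and average over the circle $|z|^2=1/(1+x)$. Parseval's identity yields

$$\sum_{j\le k}\mathbb E\,E_j^2\le(1+x)^k\exp\Big(\frac{kx}{1+x}\Big)\le(1+x)^{2k}.$$

At most $H+1$ of the $E_j$ are nonzero and $\bar R\in[0,1]$. Therefore $\mathbb E\,\phi_\pi^2\le V$ by Cauchy–Schwarz.

For a variable of variance at most $V$, where $V\ge\varepsilon^2$, median of means has error at most $\varepsilon$ with probability $1-\delta'$ using $O(V\varepsilon^{-2}\log(2/\delta'))$ samples [20]. A union bound over $\Pi$ gives $\tau^\star\in\Xi$ with probability at least $1-\delta$. On this event, $\rho(\hat\pi,\tau^\star)\ge\hat v$. By (a), every $\tau\in\Xi$ satisfies $|\rho(\pi,\tau)-\hat\kappa_\pi|\le2\varepsilon$. Hence

$$\hat v\ge\max_\pi\hat\kappa_\pi-2\varepsilon\ge\max_\pi\rho(\pi,\tau^\star)-4\varepsilon.\qquad∎$$

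### A.3 Proof of Theorem 3

Use the Lagrange weights $\lambda_i=\prod_{j\ne i}(1-z_j)/(z_i-z_j)$. Each numerator lies in $[0,1]$, so

$$\sum_i|\lambda_i|\le\sum_{i=0}^K\frac{(K/\theta)^K}{i!\,(K-i)!}=\frac{(2K/\theta)^K}{K!}\le(6/\theta)^K .$$

The functional $F\mapsto F(1)-\sum_i\lambda_iF(z_i)$ vanishes on polynomials of degree at most $K$. On $z^j$ with $j>K$, its modulus is at most $1+(6/\theta)^K\theta^j\le2\cdot6^K$. By (2) with $\zeta=12$, the total error is at most

$$2e^{2160NH\beta^3}\cdot2\cdot6^K\sum_{j>K}12^{-j}\le e^{2160NH\beta^3}\,2^{-K}.\qquad∎$$

### A.4 A Monitor with Few States

Both results of Section 4 use the following automaton. It stores the counters of a recursion in the choice of which inputs to read, adapting the idea of [13].

**Lemma 2.** *Fix $\nu\in(0,1]$. There is $c_0$ such that the following holds for all large $H$, all $N\ge H^\nu$, and every power $G$ of $16$ with $16\le G\le H$. There is a family of randomized time-dependent automata, indexed by a seed, with at most $N-2$ states. Each reads*

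$$L\le(\log H)^{c_0}\max\{G^2,\ G^3/N\}$$

*signs and may raise an alarm. Moreover:*

*(a) For every seed, independent signs with a common mean in $[0,1/(4G)]$ raise the alarm with probability at most $H^{-4}$.*

*(b) For every seed, independent signs of mean $4/G$ raise it with probability at least $1-H^{-4}$.*

*(c) For a uniformly random seed, any fixed input with average $\bar a$ raises it with probability at least $\bar a-1/G$.*

*Proof.* **Parameters.** Let $\Lambda=\lceil64\ln H\rceil$ and $\ell_0=\lceil2/\nu\rceil$. Let $g$ be the largest power of $16$ with $6\ell_0\Lambda g\le N-3$. For large $H$, we have $g\ge H^{\nu/2}\ge16$ and $g\ge N/(200\ell_0\Lambda)$. Factor $G=g_1\cdots g_\ell$ into powers of $16$, with $16\le g_j\le g$, $g_1=\min\{G,g\}$ and $\ell\le\ell_0$. Put

$$B_j=\Lambda g_j,\qquad m_j=\Lambda g_j^2,\qquad G_j=g_1\cdots g_j,\qquad G_0=1 .$$

**Construction.** A level-$0$ block is one step, and its output is the sign read. A level-$j$ block has $m_j$ rounds and a counter that starts at zero. In each round it runs one block of level $j-1$ and adds that block's output to the counter.

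For $j=1$, a round is a single step. For $j\ge2$, a round consists of $2B_j+1$ consecutive blocks of level $j-1$, indexed by the residues modulo $2B_j+1$. The seed specifies a residue, called the shift, for every such round. Only the sub-block whose index equals the counter plus the shift is run.

A block raises the alarm if its counter leaves $[-B_j,B_j]$ or if a sub-block that it runs raises the alarm. Otherwise it outputs a random sign whose mean is the final counter divided by $B_j$. The monitor is one block of level $\ell$. Its length is

$$L=m_1\prod_{j=2}^\ell m_j(2B_j+1)\le(3\Lambda^2)^{\ell}G^3/g_1,$$

which satisfies the stated bound.

**Number of states.** While a selected sub-block is running, the counter of its parent is determined by the time and the seed. So it need not be stored. The automaton stores only the level at which it is currently reading or waiting, the counter of that level, and a bit recording whether the selected sub-block of the current round has finished. With an alarm state, this takes at most $1+\sum_j2(2B_j+1)\le N-2$ states.

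**An unbiased version of the output.** For the analysis, let a block continue after an alarm, selecting in each later round the sub-block indexed by the shift alone. Define $Z_0$ as the sign read. For a level-$j$ block, let $\Sigma$ be the sum of $Z_{j-1}$ over its $m_j$ selected sub-blocks. Let $Z_j$ be the block's output if it raises no alarm, and $\Sigma/B_j$ otherwise. Then $|Z_j|\le G_j$ and $\mathbb EZ_j=\mathbb E\Sigma/B_j$.

With a random seed, the selected sub-block is uniform within its round and independent of the randomness inside that round's sub-blocks. By induction, for a fixed input, $\mathbb EZ_j$ equals $G_j$ times the average input over the block. Thus $G\bar a=\mathbb EZ_\ell\le1+G\Pr(\text{alarm})$, which proves (c).

Now fix the seed and use independent signs of mean $b\ge0$. By induction, the joint law of $Z_j$ and the alarm does not depend on the seed, and the selected sub-blocks behave as independent copies. In particular, $\mathbb EZ_j=G_jb$. Let $p_j$ be the alarm probability at level $j$, with $p_0=0$. Put $Y_j=Z_j\mathbb 1[\text{no alarm}]\in[-1,1]$, so that

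$$|\mathbb EY_j-G_jb|\le G_jp_j .$$

Suppose $G_jb\le1/4$ and $p_{j-1}\le H^{-4}$. Then $m_j|\mathbb EY_{j-1}|\le B_jG_j(b+p_{j-1})\le B_j/2$. An alarm at level $j$ requires either an alarm in a selected sub-block or a partial sum of the $Y_{j-1}$ outside $[-B_j,B_j]$. Hoeffding's maximal inequality gives

$$p_j\le m_jp_{j-1}+2e^{-B_j^2/(8m_j)}\le m_jp_{j-1}+2H^{-8}.$$

By induction, as long as $G_jb\le1/4$,

$$p_j\le2jH^{-8}m_1\cdots m_j\le2\ell_0\Lambda^{\ell_0}H^{-6}\le H^{-4}.$$

This proves (a). For $b=4/G$, the bound holds up to level $\ell-1$, because $g_\ell\ge16$. Hence $m_\ell\mathbb EY_{\ell-1}\ge B_\ell G(b-H^{-4})\ge3B_\ell$. Avoiding the alarm requires the sum of the $Y_{\ell-1}$ to be at most $B_\ell$. By Hoeffding's inequality, this has probability at most $e^{-2\Lambda}\le H^{-4}$, which proves (b). ∎

### A.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Choose a power $G$ of $16$ in $[4/\beta,64/\beta)$. Since $\beta\le1/4$ and $\beta^2H\ge1$, we have $16\le G\le H$. Let $\pi$ play independent actions of mean $4/G\le\beta$.

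Lemma 2 gives a monitor of length $L\le64^3(\log H)^{c_0}H/\Gamma$. For $c\ge c_0+1$ and large $H$, the number $J=\lfloor H/L\rfloor$ is at least $\Gamma/(\log H)^c$.

Fix a seed and run $J$ monitors on consecutive periods of $L$ actions, using their states as the observed states. A monitor that raises its alarm waits until its period ends, and the last one waits until the end of the episode. If a period ends without an alarm, the process enters an absorbing rejection state.

Under $\tau_1$, the final transition enters a goal state if all $J$ alarms were raised, and the rejection state otherwise. Under $\tau_0$, it always enters the rejection state. The only reward is $1$ for entering the goal at the final step. Both dynamics are Markov and use at most $N$ states.

By Lemma 2(b), $\rho(\pi,\tau_1)\ge1-JH^{-4}\ge3/4$. Under $\pi_z$ with $z\le1/16$, the actions have mean at most $1/(4G)$. The two trajectories can be coupled to agree unless all alarms are raised. By Lemma 2(a), this has probability at most $H^{-4J}\le e^{-J}$. ∎

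*Proof of Corollary 1.* An estimator with the required accuracy distinguishes $\tau_0$ from $\tau_1$ with both error probabilities at most $1/4$. The laws of its data must therefore be at total variation distance at least $1/2$. Coupling the episodes one at a time bounds this distance by $n\exp(-\Gamma/(\log H)^c)$, also for adaptively chosen $z\le1/16$. This proves the lower bound. For the upper bound, use the estimate $\hat\kappa_\pi$ of Theorem 2 with $\Pi=\{\pi\}$, $\varepsilon=1/16$ and $\delta=1/4$, and apply (3). ∎

### A.6 Proof of Theorem 5

We first prove a real counterpart of Theorem 1 for rare events.

**Lemma 3.** *Let $\pi$ be $\beta$-close to $\tilde\pi$, with $\beta\le1/5$, and let $\tau\in\mathcal M_N$. Every $f(S_j,A_j,S_{j+1})\in[0,1]$ satisfies*

$$(\mathbb E_{\tau,\pi}f)^2\le2e^{44NH\beta^3}\,\mathbb E_{\tau,\tilde\pi}f .$$

*Proof.* By Jensen's inequality, it suffices to treat one $N$-state process. List the pairs $(t,x)$ with $t\le j$ in order of decreasing $t$. For the $i$-th pair, let $p_i$ and $q_i$ be the expectations of $f$ starting from $X_t=x$ under $\tilde\pi$ and $\pi$, respectively. For $\lambda\ge0$, define

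$$h_0(\lambda)=\max\{0,1-\lambda\},\qquad l_i(\lambda)=q_i-\lambda p_i,\qquad h_i=\max\{h_{i-1},l_i\}.$$

Each $h_i$ is nonnegative, convex, nonincreasing and piecewise linear.

Conditioning on one step gives $p_i=\mathbb EY$ and $q_i=\mathbb E[wY']$. Here $\mathbb Ew=1$, $|w-1|\le\beta$, and $Y'-\lambda Y\le h_{i-1}(\lambda)$ for all $\lambda$. Consequently,

$$\mathbb E[w\,l_i(\lambda/w)]=l_i(\lambda)\le\mathbb E[w\,h_{i-1}(\lambda/w)].$$

So $l_i>h_{i-1}$ cannot hold throughout $[\lambda/(1+\beta),\lambda/(1-\beta)]$ for any $\lambda>0$. The set $\{\lambda>0:l_i>h_{i-1}\}$ is therefore empty or an interval $(a,a')$ with $a>0$ and $a'-a\le\frac52\beta a$. In particular, every $h_i$ has compact support.

Define

$$P_i=2\int_0^\infty h_i,\qquad Q_i=\int_0^\infty\lambda^3(h_i')^2,\qquad D_i=P_i^2-Q_i/3 .$$

Comparing $h_i$ with its tangent at $\lambda$ gives $\lambda^2|h_i'(\lambda)|\le P_i$. Hence $Q_i\le P_i\int\lambda|h_i'|=P_i^2/2$, and $0\le D_i\le P_i^2$.

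If the interval is empty, nothing changes at step $i$. Otherwise put $d=h_i-h_{i-1}$, which vanishes outside $(a,a')$. Inside this interval, $h_i'=-p_i$, so $\lambda^2p_i\le P_i$. Integration by parts gives

$$Q_{i-1}-Q_i=\int\lambda^3(d')^2-6p_i\int\lambda^2d .$$

Also, $\int d=-\int(\lambda-\frac{a+a'}2)\,d'$, so Cauchy–Schwarz gives $(\int d)^2\le\frac{(a'-a)^3}{12}\int(d')^2$. Put $\gamma=(\frac52\beta)^3\le1/8$. Since $P_i-P_{i-1}=2\int d$,

$$Q_{i-1}-Q_i\ge\frac3\gamma(P_i-P_{i-1})^2-3P_i(P_i-P_{i-1}).$$

Adding $P_i^2-P_{i-1}^2\ge P_i(P_i-P_{i-1})$ to one third of this inequality gives $D_i-D_{i-1}\ge(P_i-P_{i-1})^2/\gamma$.

There are $M\le NH$ steps and $P_0=1$, so Lemma 1 yields $P_M\le2e^{44NH\beta^3}$. Finally, let $p=\mathbb E_{\tau,\tilde\pi}f$ and $q=\mathbb E_{\tau,\pi}f$. Averaging over the initial state gives $h_M(\lambda)\ge\max\{0,q-\lambda p\}$. Integrating gives $q^2\le pP_M$. ∎

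*Proof of Theorem 5.* **Lower bounds on the value.** Let $\pi$ play independent actions of mean $\beta$, which earns $\beta H$ before penalties. Let $p_t$ and $q_t$ be the probabilities of $S_{t+1}=\bot$ under $\tilde\pi$ and $\pi$. We have $q_t^2\le3p_t$ in each of two cases:

- For $\beta=H^{-1/2}$ and arbitrary $\tau$, this follows from Cauchy–Schwarz, since the trajectory likelihood ratio has second moment $(1+\beta^2)^H\le3$.
- For $\beta=(NH)^{-1/3}/5$ and $\tau\in\mathcal M_N$, it follows from Lemma 3, since $2e^{44/125}\le3$.

In both cases, the constraint in (4) gives $\sum_tq_t\le\sqrt{3H\sum_tp_t}\le\sqrt3/H$. The expected penalty is at most $2\sqrt3<4$. This proves all the lower bounds, for every $N$.

**Upper bounds on the value.** Let $G$ be the largest power of $16$ with $(\log H)^{c_0}\max\{G^2,G^3/N\}\le H$. For large $H$, we have $16\le G\le H$, $L\le H$, and $H/G\le16(\log H)^{c_0/2}U$.

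Cover the episode by $J=\lceil H/L\rceil$ consecutive monitors, so that $JL\le2H$. Complete the input of the last monitor with fair signs, simulated within the final transition. Make the alarm absorbing. Set $S_{H+1}=\bot$ exactly when some alarm is raised, and do not use $\bot$ earlier. By Lemma 2(a), the constraint in (4) holds for every choice of seeds.

For the class $\mathcal M_N$, keep the monitor hidden and emit a fixed state until the end. For Markov dynamics with $|\mathcal S|=N$, show the monitor's state, but relabel $\mathcal S\setminus\{\bot\}$ at each time by an independent uniform permutation. Draw the seeds uniformly in both cases. Averaged over the permutations, the observations before the end are independent uniform labels. Thus, in both cases, the actions of any fixed policy are independent of the seeds and of the monitors' internal randomness.

Condition on the actions, and let $p$ be the probability of failure. Each monitor, run on its own period, raises the alarm with probability at most $p$. By Lemma 2(c), averaged over any padding signs, the actions in each period sum to at most $L(p+1/G)$. The conditional expected return is therefore at most

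$$JL(p+1/G)-2Hp\le2H/G .$$

For the given policy, some fixed choice of seeds and permutations achieves a return no larger than this average. That choice is feasible and belongs to the required class. This proves the upper bound in (a). The upper bound in (b) follows by using hidden monitors with $N=H$, for which $U=\sqrt H$. ∎
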